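# A Short Proof of Simultaneous Coverage for Proximal Causal Learning with Weak Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Huang, Huang and Zhou (2026) proved that a cross-fitted proximal estimator, calibrated by a multiplier bootstrap, gives simultaneous confidence bands for counterfactual distributions and quantile treatment effects without density conditions. This paper gives a simpler proof of their full theorem under a weaker rate condition. First, we round the threshold in the outcome bridge to a small grid, after which the estimated outcome bridges can be handled by Bernstein's inequality and Cauchy–Schwarz. Second, we treat the multipliers as part of the data, so that one expansion and one ordinary central limit theorem cover both the estimator and its bootstrap. Finally, we obtain exact coverage from the absence of atoms in the limit law, which we prove directly. The proof needs no local maximal inequality, conditional multiplier central limit theorem, or Gaussian support theorem.

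## 1 Introduction

Proximal causal learning corrects for an unmeasured confounder by solving two bridge equations in observed proxies (Miao et al., 2018; Cui et al., 2024). Wang et al. (2026) estimate these bridges at every outcome threshold. Their main result, Theorem 3.2, gives asymptotically exact CDF bands, valid bands for the quantile treatment effect (QTE), and a bound on the QTE band width. It rests on a uniform expansion, their Theorem 3.1.

Three parts of their proof require substantial machinery.

*First*, the estimated outcome bridges form a class that changes with the sample. It is covered at every scale and controlled by a local maximal inequality (van der Vaart and Wellner, 2011). *Second*, this analysis is repeated for the bootstrap and combined with a conditional multiplier central limit theorem. *Third*, consistency of the critical value is deduced from a continuity theorem for Gaussian suprema (Gaenssler et al., 2007) and a support theorem for Gaussian measures on Banach spaces (Vakhania, 1975).

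We prove both theorems without these four results.

First, the estimated outcome bridges are uniformly close to the true ones, so a grid that approximates the true bridges also approximates their estimates. Identity (7) uses this grid to split the score error into four terms. The two terms that involve the estimated outcome bridge range over a finite set or a low-dimensional linear space, and need no chaining (Lemma 3.2). This also removes a logarithmic factor from the rate condition.

Second, the bounds for all four terms are unchanged by a random sign. One argument therefore expands both the estimator and the bootstrap (Theorem 3.1).

Finally, coverage does not require the critical value to converge. A second-moment calculation suffices once the limit law is known to have no atoms (Theorem 3.2).

## 2 Background and Notation

The data $O_1,\dots,O_n$ are independent copies of $O=(Y,A,Z,W,X)$, comprising an outcome, a binary treatment, two proxies, and covariates. As in the theorems being reproved, their law is fixed, while the bases used for estimation may change with $n$. The targets are
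$$
F_a(y)=\Pr\{Y(a)\le y\},\qquad Q_a(\tau)=\inf\{y:F_a(y)\ge\tau\},\qquad \Delta_Q=Q_1-Q_0 .
$$
Thresholds $y$ range over $\mathcal Y=[y_L,y_U]$, and levels $\tau$ over a compact set $\mathcal T\subset(0,1)$.

We write $Pf$ for the mean of $f$ at a new observation, with estimated functions held fixed. Put $\|f\|=(Pf^2)^{1/2}$, and let $\|\cdot\|_2$ be the Euclidean norm. Constants $C$ depend on neither $n$ nor the data. As in Wang et al. (2026, Appendices B and C), function classes are taken to be pointwise measurable. We discard null sets on which an almost sure bound fails.

### 2.1 Proximal Identification

When the arm $a$ is fixed we omit it, and write $D=\mathbf 1\{A=a\}$ and $J_y=\mathbf 1\{Y\le y\}$. The outcome bridge $h_y(W,X)$ and treatment bridge $q(Z,X)$ are assumed to satisfy
$$
E\{D(J_y-h_y)\mid Z,X\}=0,\qquad E(Dq\mid W,X)=1,\qquad Ph_y=F(y). \tag{1}
$$
These are equations (1)–(3) of Wang et al. (2026). Define the score and its centered version by
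$$
\psi_y=h_y+Dq(J_y-h_y),\qquad \varphi_y=\psi_y-F(y).
$$
By (1), $P\varphi_y=0$.

### 2.2 Related Work and Challenges

The closest work is Wang et al. (2026), from which we take the estimators, the bands and the statements to be proved. Feng et al. (2026) obtain quantile bands for a different, smoothed estimator under density conditions. Lin and Han (2026) justify the bootstrap for cross-fitted estimators of finite-dimensional targets. Our proof draws on earlier ideas at each of its three stages.

*Challenge 1: Estimated bridges at a continuum of thresholds.* We keep two observations of Wang et al. (2026): the estimated outcome bridge changes only at training outcomes, and the treatment bridge error acts as a single weight. The bias calculation uses the mixed-bias property (Rotnitzky et al., 2021). Kallus et al. (2024) and Feng et al. (2026) construct estimators whose nuisance function is evaluated at a different threshold from the indicator. Our rounding is related, but occurs only in the proof.

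*Challenge 2: The conditional law of the bootstrap.* Identifying a conditional law from two independent replicates is an idea of Hoeffding (1952), developed for the bootstrap by Bücher and Kojadinovic (2019). That a continuous limit law suffices for coverage is also classical (van der Vaart, 1998, Lemma 23.3). We include both short arguments.

*Challenge 3: Atoms of a Gaussian supremum.* Their absence is known (Tsirelson, 1975; Gaenssler et al., 2007). Our proof uses the classical device of conditioning on all but one Gaussian direction; compare Ylvisaker (1968). It allows the variance to vanish at some thresholds.

## 3 Proximal Estimation and Simultaneous Inference

Split the indices, independently of the data, into a fixed number $K\ge2$ of folds $I_k$ of sizes $n_k\asymp n$. We condition on this partition throughout. A superscript $(-k)$ marks an estimate computed outside $I_k$, and is omitted when $k$ is fixed.

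### 3.1 Bridge Estimation and Weak-Proxy Strength

Let $b_W(W,X)$ and $b_Z(Z,X)$ be square-integrable basis vectors in $\mathbb R^{d_n}$. Put
$$
\Sigma=P(Db_Zb_W^\top),\qquad \gamma_y=P(Db_ZJ_y),\qquad \mu=Pb_W ,
$$
and let $\widehat\Sigma,\widehat\gamma_y,\widehat\mu$ be the corresponding training averages. For penalties $\lambda_h,\lambda_q>0$ that do not depend on $y$, set $\widehat h_y=b_W^\top\widehat\theta_y$ and $\widehat q=b_Z^\top\widehat\alpha$, where
$$
\widehat\theta_y=(\widehat\Sigma^\top\widehat\Sigma+\lambda_hI)^{-1}\widehat\Sigma^\top\widehat\gamma_y,\qquad
\widehat\alpha=(\widehat\Sigma\widehat\Sigma^\top+\lambda_qI)^{-1}\widehat\Sigma\widehat\mu . \tag{2}
$$

The weak-proxy strength $\kappa_n=\sigma_{\min}(\Sigma)$ is positive but may tend to zero. The population solutions are
$$
\theta_y=\Sigma^{-1}\gamma_y,\qquad \alpha=(\Sigma^\top)^{-1}\mu,\qquad h_y^\circ=b_W^\top\theta_y,\qquad q^\circ=b_Z^\top\alpha .
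$$
With approximation errors $b_h=\sup_y\|h_y^\circ-h_y\|$ and $b_q=\|D(q^\circ-q)\|$, define
$$
\beta_n=\|\Sigma^\top(\widehat\alpha-\alpha)\|_2\,\sup_y\|\widehat\theta_y-\theta_y\|_2+b_hb_q . \tag{3}
$$

The theorems of Wang et al. (2026) assume $\beta_n=o_p(n^{-1/2})$, and so do ours. For completeness we also reprove the rate that their Corollary 3.1 supplies for checking this assumption. Nothing later depends on it.

**Proposition 3.1.** *Let $\eta_n=\sqrt{d_n/n}$, $M_h=\sup_y\|\theta_y\|_2$ and $M_q=\|\alpha\|_2$. Suppose that $\eta_n=o(\kappa_n)$, $P(D\|b_Z\|_2^2)=O(d_n)$, $M_h+M_q=O(1)$, and*
$$
\|\widehat\Sigma-\Sigma\|_{\rm op}+\|\widehat\mu-\mu\|_2=O_p(\eta_n),\qquad \lambda_hM_h+\lambda_qM_q=O(\kappa_n\eta_n).
$$
*Then $\beta_n=O_p\{d_n/(n\kappa_n)+b_hb_q\}$.*

The proof is in Appendix A.2.

### 3.2 Uniform Expansion of the Estimator and Its Bootstrap

Let $\widehat\psi_y=\widehat h_y+D\widehat q(J_y-\widehat h_y)$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the data. The CDF estimate and the multiplier process are
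$$
\widehat F_a(y)=\frac1n\sum_k\sum_{i\in I_k}\widehat\psi^{(-k)}_{a,y}(O_i),\qquad
\widehat{\mathbb G}^\xi_a(y)=\frac1{\sqrt n}\sum_k\sum_{i\in I_k}\xi_i\{\widehat\psi^{(-k)}_{a,y}(O_i)-\widehat F_a(y)\}. \tag{4}
$$

Call a uniformly bounded class $\mathcal G$ *polynomial* if, for some constants $A_0$ and $v$, its covering numbers satisfy
$$
N\{\epsilon,\mathcal G,L_2(\nu)\}\le(A_0/\epsilon)^v \tag{5}
$$
for all $0<\epsilon\le1$ and all finitely supported probability measures $\nu$.

**Assumption 3.1 (True bridges).** In each arm, $\{h_y:y\in\mathcal Y\}$ is polynomial, and $\sup_y|h_y|\le\bar h$ and $|Dq|\le\bar q$ for constants $\bar h,\bar q$.

**Assumption 3.2 (Estimated bridges).** There are deterministic sequences $\bar h_n,\bar q_n,\delta_n\ge0$ such that the following hold in each arm and fold.

(i) $\beta_n=o_p(n^{-1/2})$ and $r_q:=\|D(\widehat q-q)\|=o_p(1)$.

(ii) With probability tending to one,
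$$
\sup_y|\widehat h_y|\le\bar h_n,\qquad |D\widehat q|\le\bar q_n,\qquad (1+\bar q_n)\sup_y\|\widehat h_y-h_y\|\le\delta_n .
$$

(iii) Put $B_n=(1+\bar q_n)(\bar h_n+\bar h)$ and $\ell_n=\min\{d_n,\log(n+1)\}$. Along those $n$ with $\delta_n>0$,
$$
e_n:=\delta_n\sqrt{\ell_n}+\frac{B_n\ell_n}{\sqrt n}\longrightarrow0 . \tag{6}
$$

*Comparison with the original conditions.* Assumption 3.1 is Assumption B.1 of Wang et al. (2026). Parts (i) and (ii) above are contained in their Assumption B.2. When $\delta_n>0$, that assumption requires (6) with $\ell_n$ replaced by
$$
\Lambda_n=1+\min\{\log(n+1),\ d_n\log(CB_n/\delta_n)\}+v\log(CB_n/\delta_n),
$$
where $\log(CB_n/\delta_n)\ge1$. Since $\Lambda_n\ge\ell_n$, their conditions imply ours.

*Population bias.* The quantity (3) bounds the bias of the estimated score.

**Lemma 3.1.** *In each arm and fold, $\sup_y|P\widehat\psi_y-F(y)|\le\beta_n$.*

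*Rounding the threshold.* Put $m=1-D\widehat q$. For any two thresholds $y$ and $y'$,
$$
\widehat\psi_y-\psi_y
=\underbrace{m(\widehat h_y-\widehat h_{y'})}_{R_1}
+\underbrace{m(\widehat h_{y'}-h_{y'})}_{R_2}
+\underbrace{(1-Dq)(h_{y'}-h_y)}_{R_3}
+\underbrace{D(\widehat q-q)(J_y-h_{y'})}_{R_4}. \tag{7}
$$
Indeed, the terms in $\widehat h_{y'}$ and $h_{y'}$ cancel, leaving $m\widehat h_y-(1-Dq)h_y+D(\widehat q-q)J_y$.

We take $y'$ from a small grid, with $h_{y'}$ close to $h_y$. Then $R_1$ lies in a $d_n$-dimensional space and also in a set of at most $(n+1)^2$ functions. The term $R_2$ is indexed by the grid, $R_3$ is a small increment of a fixed class, and $R_4$ is a small weight times a fixed class.

Regard the signs as additional coordinates of the observations, and extend $P$ accordingly. Write $\mathbb G_n=\sqrt n(P_n-P)$ for the empirical process of the whole sample, and $\mathbb G_{n,k}$ for that of fold $I_k$.

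**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, in each arm and fold, and for $s\in\{1,\xi\}$,*
$$
\sup_y\big|\mathbb G_{n,k}\{s(\widehat\psi_y-\psi_y)\}\big|=o_p(1).
$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, and under the joint law of the data and the signs,*
$$
\sup_{a,y}\big|\sqrt n\{\widehat F_a(y)-F_a(y)\}-\mathbb G_n\varphi_{a,y}\big|=o_p(1),\qquad
\sup_{a,y}\big|\widehat{\mathbb G}_a^\xi(y)-\mathbb G_n(\xi\varphi_{a,y})\big|=o_p(1).
$$

The two lemmas and the theorem are proved in Appendix B.

### 3.3 Simultaneous Confidence Bands for $F_a(y)$ and $\Delta_Q(\tau)$

Fix $\alpha_{\rm sig}\in(0,1)$. Let $\widehat c$ be the $(1-\alpha_{\rm sig})$ quantile of $\sup_{a,y}|\widehat{\mathbb G}^\xi_a(y)|$ given the data, and set
$$
L_a=\max\{0,\widehat F_a-\widehat c/\sqrt n\},\qquad U_a=\min\{1,\widehat F_a+\widehat c/\sqrt n\}.
$$
For any function $g$ on $\mathcal Y$, let $g^{\leftarrow}(\tau)=\inf\{y\in\mathcal Y:g(y)\ge\tau\}$, with $\inf\varnothing=y_U$. Inverting the bands as in Chernozhukov et al. (2020) gives
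$$
\Delta_Q^L=U_1^{\leftarrow}-L_0^{\leftarrow},\qquad \Delta_Q^U=L_1^{\leftarrow}-U_0^{\leftarrow}.
$$

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\sup_{a,y}P\varphi_{a,y}^2>0$, and that $Q_a(\tau)\in(y_L,y_U)$ for both arms and all $\tau\in\mathcal T$. Let $\mathcal C_n$ be the event that $L_a\le F_a\le U_a$ on $\mathcal Y$ for both arms. Then:*

*(i) $\Pr(\mathcal C_n)\to1-\alpha_{\rm sig}$.*

*(ii) $\liminf_n\Pr\{\Delta_Q^L(\tau)\le\Delta_Q(\tau)\le\Delta_Q^U(\tau)\text{ for all }\tau\in\mathcal T\}\ge1-\alpha_{\rm sig}$.*

*(iii) On $\mathcal C_n$, with $\omega=2\widehat c/\sqrt n$,*
$$
\Delta_Q^U(\tau)-\Delta_Q^L(\tau)\le\sum_{a=0}^1\{Q_a(\tau+\omega)-Q_a(\tau-\omega)\}
$$
*for every $\tau\in\mathcal T$ such that $\tau\pm\omega\in(0,1)$ and $Q_a(\tau\pm\omega)\in(y_L,y_U)$ for both arms.*

The proof is in Appendix C.

## 4 Discussion

The proof cites three textbook results: the uniform-entropy central limit theorem, its accompanying moment bound, and Bernstein's inequality for a finite maximum. The original proof also uses the first two. Here they are applied only to fixed classes, which the estimates enter at most through a single weight.

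Rounding also weakens the hypotheses. The estimated outcome bridges cost $\min\{d_n,\log(n+1)\}$, and the entropy exponent of the true bridges disappears from the rate condition. For bounded $d_n$, condition (6) asks only that $\delta_n\to0$ and $B_n=o(\sqrt n)$.

Wang et al. (2026) also give bridge error rates for arbitrary penalties, and an example showing that the factor $\kappa_n^{-1}$ is sharp. The two theorems do not depend on those results, and we have not revisited them.

## Appendix A: Standard Tools and Proof for Bridge Estimation

### A.1 Standard Empirical-Process Facts

The class $\{J_y\}$, a bounded set of constants, and a single bounded function are polynomial. Combining covers shows that finite unions, sums and products of polynomial classes are polynomial.

For an arbitrary probability measure $\nu$ and $0<\epsilon\le1$, a polynomial class contains an $\epsilon$-net in $L_2(\nu)$ of size at most $(2A_0/\epsilon)^v$. To see this, take finitely many members at pairwise distances greater than $\epsilon$. By the law of large numbers, they remain so separated under some empirical measure of $\nu$, so (5) at radius $\epsilon/2$ bounds their number. A maximal such family is an $\epsilon$-net.

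We cite the following three results. In the first two, $\mathcal G$ is a fixed polynomial class.

**(F1) Central limit theorem** (van der Vaart and Wellner, 1996, Theorem 2.5.2 and Section 2.1.2). The process $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a centered Gaussian process $\mathbb G$ with covariance $P(fg)-Pf\,Pg$. The paths of $\mathbb G$ are bounded and $\|\cdot\|$-continuous. Moreover, whenever $\epsilon_n\to0$,
$$
\sup\{|\mathbb G_n(f-g)|:f,g\in\mathcal G,\ \|f-g\|\le\epsilon_n\}=o_p(1).
$$

**(F2) Moment bound** (van der Vaart and Wellner, 1996, Theorem 2.14.1). For every $w\in L_2(P)$,
$$
E\sup_{g\in\mathcal G}|\mathbb G_n(wg)|^2\le C\|w\|^2,
$$
where $C$ depends only on $A_0$, $v$ and the uniform bound of $\mathcal G$. The cited theorem is applied to $w\mathcal G$, whose envelope is a multiple of $|w|$. Its entropy integral is bounded uniformly in $w$, because an $\epsilon$-cover of $\mathcal G$ under the normalized measure $w^2\nu$ gives an $\epsilon\|w\|_{L_2(\nu)}$-cover of $w\mathcal G$ under $\nu$.

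**(F3) Bernstein's inequality for a finite maximum** (van der Vaart, 1998, Lemma 19.33). Suppose that $\log(1+|\mathcal F|)\le p$, and that $\|f\|\le\sigma$ and $|f|\le B$ for all $f\in\mathcal F$. Then, for a universal $C$,
$$
E\max_{f\in\mathcal F}|\mathbb G_nf|\le C\big(\sigma\sqrt p+Bp/\sqrt n\big).
$$

Finally, suppose that $\|f\|\le\sigma$ on $\mathcal F$ and that $\mathcal F$ lies in a subspace of $L_2(P)$ of dimension at most $p$. Cauchy–Schwarz in an orthonormal basis $(f_j)$ of that subspace gives
$$
E\sup_{f\in\mathcal F}|\mathbb G_nf|\le\sigma\Big\{\sum_jE(\mathbb G_nf_j)^2\Big\}^{1/2}\le\sigma\sqrt p . \tag{8}
$$

### A.2 Proof of Proposition 3.1

Apply (F2) to $\{J_y\}$ with each coordinate of $Db_Z$ as the weight, and sum over coordinates. This gives $\sup_y\|\widehat\gamma_y-\gamma_y\|_2=O_p(\eta_n)$. Hence the residual $z_y=\widehat\gamma_y-\widehat\Sigma\theta_y$ has norm $O_p(\eta_n)$, uniformly in $y$.

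Let $u=\widehat\theta_y-\theta_y$. By (2), $\widehat\Sigma^\top\widehat\Sigma u+\lambda_hu=\widehat\Sigma^\top z_y-\lambda_h\theta_y$. Taking the inner product with $u$ gives
$$
\|\widehat\Sigma u\|_2^2\le\|z_y\|_2\|\widehat\Sigma u\|_2+\lambda_hM_h\|u\|_2 .
$$
With probability tending to one, $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\kappa_n/2$, and then $\kappa_n\|u\|_2\le\|\Sigma u\|_2\le2\|\widehat\Sigma u\|_2$. Therefore, uniformly in $y$,
$$
\kappa_n\|u\|_2\le\|\Sigma u\|_2\le2\|z_y\|_2+4\lambda_hM_h/\kappa_n=O_p(\eta_n).
$$
The same calculation for the transposed system, with residual $\widehat\mu-\widehat\Sigma^\top\alpha$, gives $\|\Sigma^\top(\widehat\alpha-\alpha)\|_2=O_p(\eta_n)$. Substitute both bounds into (3). ∎

## Appendix B: Proof of the Uniform Expansion

### B.1 Proof of Lemma 3.1

Since $\gamma_y=\Sigma\theta_y$ and $\mu=\Sigma^\top\alpha$,
$$
P\widehat\psi_y=\mu^\top\widehat\theta_y+\widehat\alpha^\top(\gamma_y-\Sigma\widehat\theta_y)
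=Ph_y^\circ-(\widehat\alpha-\alpha)^\top\Sigma(\widehat\theta_y-\theta_y).
$$
By (1), $P\{Dq^\circ(h_y^\circ-h_y)\}=\alpha^\top(\Sigma\theta_y-\gamma_y)=0$. Using (1) again,
$$
Ph_y^\circ-F(y)=P\{Dq(h_y^\circ-h_y)\}=P\{D(q-q^\circ)(h_y^\circ-h_y)\}.
$$
Cauchy–Schwarz in the two displays gives the two terms of (3). ∎

### B.2 Proof of Lemma 3.2

Condition on a training sample for which Assumption 3.2(ii) holds and $r_q\le1$. Such samples have probability tending to one. The observations in $I_k$, with their signs, remain independent with law $P$. Multiplication by $s$ changes none of the norms, cardinalities or dimensions below.

If $\delta_n=0$, take $y'=y$ in (7). Then $R_1,R_2,R_3$ vanish, and only the bound for $R_4$ in Step 3 is needed. So suppose $\delta_n>0$, and put $p_n=\ell_n/\sqrt{e_n}$. By (6), $p_n\ge\ell_n$ for large $n$, and
$$
p_n\to\infty,\qquad \delta_n\sqrt{p_n}+B_np_n/\sqrt n\le e_n^{3/4}+e_n^{1/2}\to0 . \tag{9}
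$$

*Step 1: Choose the grid.* Since $\|m\|\le2+\bar q$, the measure $(1+m^2)P$ has mass at most $(3+\bar q)^2$. Normalize it, and take a net of $\{h_y\}$ of radius $1/\{(3+\bar q)p_n\}$ as in Appendix A.1. This gives a map $y\mapsto y'$ with at most $(Cp_n)^v$ values such that
$$
\|h_y-h_{y'}\|\le1/p_n,\qquad \|m(h_y-h_{y'})\|\le1/p_n . \tag{10}
$$
Use this map in (7).

*Step 2: Bound $R_1$ and $R_2$.* Assumption 3.2(ii) gives $\|m(\widehat h_y-h_y)\|\le\delta_n$ for every $y$. Together with (10) and the uniform bounds on the bridges, this yields
$$
\|R_j\|\le2\delta_n+1/p_n,\qquad |R_j|\le2B_n,\qquad j=1,2 .
$$
As $y$ varies, $R_2$ runs through at most $(Cp_n)^v$ functions, so (F3) applies with $p=Cp_n$.

For $R_1$, the inequality $\ell_n\le p_n$ leaves two cases. If $d_n\le p_n$, use (8), since $R_1$ lies in the span of the coordinates of $mb_W$. Otherwise $\log(n+1)\le p_n$. By (2), $\widehat h_y$ changes only when $y$ crosses a training outcome. Thus $R_1$ runs through at most $(n+1)^2$ functions, and (F3) again applies with $p=Cp_n$.

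In all cases, (9) shows that the conditional expectations satisfy
$$
E\sup_y|\mathbb G_{n,k}(sR_j)|\le C\big(\delta_n\sqrt{p_n}+p_n^{-1/2}+B_np_n/\sqrt n\big)\to0,\qquad j=1,2 .
$$

*Step 3: Bound $R_3$ and $R_4$.* The function $sR_3$ is a difference of two members of the fixed polynomial class $\{s(1-Dq)h_y\}$. By (10), they are at distance at most $(1+\bar q)/p_n\to0$. So (F1) bounds $\sup_y|\mathbb G_{n,k}(sR_3)|$ by an $o_p(1)$ variable that does not depend on the training sample.

For $R_4$, apply (F2) to the fixed class $\{J_y-h_t:y,t\in\mathcal Y\}$ with weight $sD(\widehat q-q)$. This gives $E\sup_y|\mathbb G_{n,k}(sR_4)|\le Cr_q$.

*Step 4: Remove the conditioning.* Fix $\epsilon>0$. By Steps 2 and 3 and Markov's inequality, the supremum in the lemma exceeds $\epsilon$ with conditional probability at most $o(1)+\min\{1,Cr_q/\epsilon\}$, where the $o(1)$ term is deterministic. The expectation of this bound tends to zero because $r_q=o_p(1)$. ∎

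### B.3 Proof of Theorem 3.1

Fix an arm. For $s\in\{1,\xi\}$, let
$$
S^s(y)=\frac1{\sqrt n}\sum_k\sum_{i\in I_k}s_i\{\widehat\psi_y^{(-k)}(O_i)-F(y)\}.
$$
Since $s$ is independent of $O$ and $P\varphi_y=0$,
$$
S^s(y)-\mathbb G_n(s\varphi_y)=\sum_k\Big[\sqrt{\frac{n_k}{n}}\,\mathbb G_{n,k}\{s(\widehat\psi_y^{(-k)}-\psi_y)\}+\frac{n_k}{\sqrt n}\,(Ps)\{P\widehat\psi_y^{(-k)}-F(y)\}\Big].
$$
This is $o_p(1)$ uniformly in $y$, by Lemmas 3.1 and 3.2 and Assumption 3.2(i).

Because $S^1=\sqrt n(\widehat F-F)$, the first assertion follows. The class $\{\varphi_y\}$ is polynomial, so (F1) then gives $\sup_y|S^1(y)|=O_p(1)$. The second assertion follows from the identity $\widehat{\mathbb G}^\xi=S^\xi-(n^{-1}\sum_i\xi_i)S^1$ and the law of large numbers. ∎

## Appendix C: Proof of Simultaneous Coverage

The class $\Phi=\{0\}\cup\{\pm\varphi_{a,y}:a\in\{0,1\},\,y\in\mathcal Y\}$ is polynomial, and its members have mean zero. Let $\mathbb G$ be its Gaussian limit from (F1), and put $M=\sup_{f\in\Phi}\mathbb Gf$.

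### C.1 Absence of Atoms

**Lemma C.1.** *If some $f_0\in\Phi$ has $\|f_0\|>0$, then $M$ has a continuous distribution function.*

*Proof.* For $g\in\Phi$ with $\|g\|>0$, let $\Phi_g=\{f\in\Phi:\|f-g\|\le\|g\|/2\}$ and $M_g=\sup_{f\in\Phi_g}\mathbb Gf$. On $\Phi_g$, write
$$
\mathbb Gf=c_f\,\mathbb Gg+V_f,\qquad c_f=P(fg)/\|g\|^2\ge1/2 .
$$
The process $V$ is jointly Gaussian with $\mathbb Gg$ and uncorrelated with it, so they are independent. Given $V$, the map $x\mapsto\sup_{f\in\Phi_g}(c_fx+V_f)$ is strictly increasing, because every slope is at least $1/2$. Since $\mathbb Gg$ has a density, $M_g$ has no atoms.

The class $\Phi$ is totally bounded. For each integer $j\ge1$, we can therefore cover $\{f\in\Phi:\|f\|\ge1/j\}$ by finitely many sets $\Phi_g$. Almost surely $M\ge|\mathbb Gf_0|>0$, while path continuity at $0$ gives $\sup_{\|f\|<1/j}\mathbb Gf<M$ for large $j$. Hence $M$ almost surely equals one of the countably many variables $M_g$ chosen in this way. It follows that $\Pr(M=t)\le\sum_g\Pr(M_g=t)=0$ for every $t$. ∎

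### C.2 Proof of Theorem 3.2

*Step 1: Take one joint limit.* Attach a second independent sign $\xi_i'$ to each observation. Let
$$
T_n=\sup_{a,y}\sqrt n\,|\widehat F_a(y)-F_a(y)|,\qquad T_n^\xi=\sup_{a,y}|\widehat{\mathbb G}_a^\xi(y)|,
$$
and define $T_n^{\xi'}$ in the same way. Apply (F1) to the polynomial class $\Phi\cup\xi\Phi\cup\xi'\Phi$. Its three blocks have the same covariance and are mutually uncorrelated, so their limits are independent copies of $\mathbb G$. Theorem 3.1 and the continuous mapping theorem give
$$
(T_n,T_n^\xi,T_n^{\xi'})\rightsquigarrow(M,M',M''), \tag{11}
$$
where $M'$ and $M''$ are independent copies of $M$. Their common distribution function $\Gamma$ is continuous by Lemma C.1.

*Step 2: Prove CDF coverage.* Let $\widehat\Gamma(t)=\Pr(T_n^\xi\le t\mid O_1,\dots,O_n)$. Given the data, $T_n^\xi$ and $T_n^{\xi'}$ are independent and identically distributed. So (11) gives
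$$
E\,\widehat\Gamma(t)\to\Gamma(t),\qquad E\{\widehat\Gamma(t)^2\}=\Pr(T_n^\xi\le t,\ T_n^{\xi'}\le t)\to\Gamma(t)^2 .
$$
Thus $\widehat\Gamma(t)\to\Gamma(t)$ in probability for every $t$.

For small $\epsilon>0$, continuity provides $t_\pm$ with $\Gamma(t_\pm)=1-\alpha_{\rm sig}\pm\epsilon$. With probability tending to one, $\widehat\Gamma(t_-)<1-\alpha_{\rm sig}<\widehat\Gamma(t_+)$, and then $t_-\le\widehat c\le t_+$. By (11), every limit point of $\Pr(T_n\le\widehat c)$ is therefore within $\epsilon$ of $1-\alpha_{\rm sig}$. Since $0\le F_a\le1$, we have $\mathcal C_n=\{T_n\le\widehat c\}$. Letting $\epsilon\downarrow0$ proves (i).

*Step 3: Invert the bands.* On $\mathcal C_n$,
$$
F_a-\omega\le L_a\le F_a\le U_a\le F_a+\omega\qquad\text{on }\mathcal Y .
$$
The map $g\mapsto g^{\leftarrow}$ reverses pointwise inequalities, whether or not the functions are monotone. Hence
$$
F_a^{\leftarrow}(\tau-\omega)\le U_a^{\leftarrow}(\tau)\le F_a^{\leftarrow}(\tau)\le L_a^{\leftarrow}(\tau)\le F_a^{\leftarrow}(\tau+\omega).
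$$
Moreover, $F_a^{\leftarrow}(t)=Q_a(t)$ whenever $Q_a(t)\in(y_L,y_U)$. The two inner inequalities therefore give $\Delta_Q^L\le\Delta_Q\le\Delta_Q^U$ throughout $\mathcal T$, so (ii) follows from (i). Since $\Delta_Q^U-\Delta_Q^L=\sum_a(L_a^{\leftarrow}-U_a^{\leftarrow})$, the two outer inequalities give (iii). ∎
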